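# Learning Minimal Tree Patterns from Example Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how small a learned tree pattern can be made when the examples are as simple as possible. All examples are positive undirected paths, and there are two distinguished labels. Patterns contain neither wildcards nor descendant edges, and embeddings need not be injective. In this setting satisfiability is polynomial. Moreover, if the examples have $N$ nodes in total, a grammar generating a satisfying pattern with $2^{O(\sqrt N\log N)}$ nodes can be computed in polynomial time whenever a satisfying pattern exists.

Our main result is that this guarantee is almost the best possible, even when it is measured against the minimal pattern. For every $\varepsilon>0$, approximating the minimal pattern size within a factor of $2^{N^{1/2-\varepsilon}}$ is PSPACE-hard. Unconditionally, there are datasets on which all satisfying patterns within this factor require grammars of size $2^{N^{\delta}}$, for some $\delta>0$. Finally, for a fixed number $m\ge2$ of examples with at most $k$ nodes each, the running time $O(k^m)$ of the product construction has the optimal exponent, assuming the Strong Exponential Time Hypothesis. All lower bounds use only two labels besides the distinguished ones.

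**Keywords and phrases** tree patterns, minimal learning, inapproximability, mountain climbing

## 1 Introduction

A user who cannot write a query over a labeled graph may still be able to supply examples of what it should return. Cohen and Weiss [9] formalized this idea for tree patterns. They considered three tasks: deciding whether some pattern fits the examples (*satisfiability*), producing one (*learning*), and producing a smallest one (*minimal learning*).

For positive examples and a constant number of distinguished labels, their classification has an appealing feature. In every case in which they show satisfiability to be polynomial, minimal learning is polynomial too. These cases allow wildcards or descendant edges, require unique labels, or bound the pattern size or the number of examples. It is natural to ask whether restricting the *shape* of the examples gives further cases of this kind. We show that the hope fails already for undirected paths.

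▶ **Example 1.** Consider two undirected paths with the label sequences
$$g_1=SABCBCDF,\qquad g_2=SABCDCBABCDF.$$
A pattern connecting $S$ to $F$ must be readable along a walk in each path. Because of $g_2$, it must travel between $A$ and $D$ three times. Because of $g_1$, each such trip must travel between $B$ and $C$ three times. The minimal pattern is $S\,ABCBCD\,CBCBA\,BCBCD\,F$, with 18 nodes.

If the labels in Example 1 are read as heights, it becomes an instance of the *mountain climbing problem*. Several climbers, each on a separate mountain, must reach their summits while always keeping equal heights. They can always do so. Minimal learning asks for their shortest joint climb.

Table 1 summarizes our results. Throughout, $N$ is the total number of nodes in the examples, $m$ is the number of examples, $k$ is the largest number of nodes in an example, and opt is the number of nodes in a minimal pattern. Since opt can be exponential, we allow patterns to be represented by straight-line programs (SLPs).

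**Table 1** Positive undirected path examples with two distinguished labels, no wildcards, no descendant edges, and arbitrary embeddings.

| | Question | Examples | Answer |
|---|---|---|---|
| 1.1 | Satisfiability | any number | PTIME (Thm. 3) |
| 1.2 | Find an SLP for a pattern with $2^{O(\sqrt N\log N)}$ nodes | any number | PTIME (Thm. 3) |
| 1.3 | Worst-case value of opt | any number | at least $2^{\Omega(\sqrt N)}$ (Thm. 4) |
| 1.4 | Is opt $\le K$, for $K$ in binary? | any number | PSPACE-complete (Thm. 5) |
| 1.5 | Approximate opt within $2^{N^{1/2-\varepsilon}}$ | any number | PSPACE-hard (Thm. 5) |
| 1.6 | Worst-case SLP size for patterns within that factor | any number | at least $2^{N^\delta}$ (Thm. 6) |
| 1.7 | Worst-case value of opt | fixed $m$ | $\Theta(k^m)$ (Thm. 4, [9]) |
| 1.8 | Time to compute opt | fixed $m\ge 2$ | $O(k^m)$; not $O(k^{m-\varepsilon})$ under SETH (Thm. 7) |

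Rows 1.5 and 1.6 are the main contribution. By row 1.2, the exponent $1/2$ cannot be increased in row 1.6, nor in row 1.5 unless P = PSPACE.

## 2 Related Work

Three lines of research are relevant.

**Fitting Queries to Examples.** Cohen and Weiss [9] prove that minimal learning without wildcards or descendant edges is polynomial for positive datasets with a constant number of distinguished labels, if labels are unique or the number of examples is constant (Theorem 20 of the conference version). Their hardness results for minimal learning are NP-hardness results. They require negative examples or an unbounded number of distinguished labels.

For conjunctive queries, ten Cate et al. [7] prove an exponential lower bound on the size of fitting queries, using directed cycles of prime lengths. A doubly exponential bound for tree queries appears in [6]. Our examples have no cycles, branching or edge directions.

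**Shortest Words in Automata.** Intersection nonemptiness is PSPACE-complete for finite automata [14], and even for inverse automata [4]. In those settings, finding the length of a shortest common word is hard because existence is hard. This argument is unavailable to us, since all of our hard datasets are satisfiable. A closer analogue is the shortest reset word of an $n$-state automaton. There, existence is polynomial, while approximation within $n^{1-\varepsilon}$ is NP-hard [10].

**Walks on Paths.** The existence of a joint climb goes back to Homma [12] and Whittaker [18]. Goodman, Pach and Yap [11] showed that two climbers may need quadratically many turns. Aslam and Rivest [2] gave a normal form for the words read along end-to-end walks on a path; see also [15, 17]. Row 1.1 is a short consequence of this normal form and the mountain climbing theorem. We are not aware of earlier hardness results for the length of a shortest joint climb, or of bounds on its grammar size.

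## 3 Definitions

We recall the part of the framework of [9] that is needed, and then restate it in terms of heights.

**Examples and Patterns.** A *path dataset* $\Delta$ consists of node-labeled undirected paths, all of them positive examples, and two distinct distinguished labels $S,F$. It is a *two-letter dataset* if every example has $S$ at one end, $F$ at the other, and only the labels $\circ,\bullet$ in between. Two-letter datasets are output identifying in the sense of [9].

In [9], every leaf of a pattern is an output node. We allow no wildcards or descendant edges, so a satisfying pattern is a path. We identify it with its word of labels, read from $S$ to $F$. Such a word *satisfies* $\Delta$ if it can be read along a walk in every example. We write $\mathrm{opt}(\Delta)$ for the least number of nodes in a satisfying pattern.

**Covering.** For a word $w=w_0\cdots w_\ell$, the *length* $|w|=\ell$ counts steps, and $\overline w$ is the reversal. If $u$ ends with the letter with which $v$ begins, then $u\cdot v$ is their concatenation with that letter written once.

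We say that $w$ *covers* $u$ if there is a map $\mu:\{0,\dots,|w|\}\to\{0,\dots,|u|\}$ such that
$$\mu(0)=0,\qquad \mu(|w|)=|u|,\qquad |\mu(t+1)-\mu(t)|=1,\qquad w_t=u_{\mu(t)}.$$
Covering is transitive, and is preserved by concatenation and reversal. If $w$ covers $u$, so does $w\cdot\overline w\cdot w$.

**Climbs.** A *profile* is a word of integers, called heights, in which consecutive heights differ by one. The profile that moves monotonically from $h_0$ to $h_1$, then to $h_2$, and so on, is written $\langle h_0,h_1,h_2,\dots\rangle$. For $a<b$, an *$(a,b)$-climb* is a profile from $a$ to $b$ that stays in $[a,b]$. It is *strict* if $a$ and $b$ each occur once.

Let $f_1,\dots,f_m$ be strict $(a,b)$-climbs. Put $\lambda(a)=S$ and $\lambda(b)=F$. For $a<h<b$, put $\lambda(h)=\circ$ if $h\equiv0,1\pmod 4$, and $\lambda(h)=\bullet$ otherwise. The *encoding* of the climbs is the two-letter dataset with examples $\lambda(f_1),\dots,\lambda(f_m)$.

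▶ **Proposition 2.** *The patterns satisfying the encoding are exactly the words $\lambda(w)$, where $w$ is a profile that covers every $f_i$.*

*Proof.* Such words clearly satisfy the encoding. Conversely, walk a satisfying pattern on each example. Every walk runs from the first node to the last. For $a<h<b$ we have $\lambda(h-1)\neq\lambda(h+1)$, so the current height and the next label determine the next height. Hence all the walks have the same sequence of heights. ◀

**Problems of Interest.** An *SLP* is a context-free grammar that generates exactly one word. Its size is the total length of its right-hand sides.

▶ **Problem 1** (Compact Learning). Decide whether $\Delta$ is satisfiable and, if so, return an SLP for a satisfying pattern.

▶ **Problem 2** (Minimal Size). Given $\Delta$ and an integer $K$ in binary, decide whether $\mathrm{opt}(\Delta)\le K$.

Binary notation is needed in order to express opt in polynomial space. With $K$ in unary, Problem 2 is in NP.

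## 4 Path Datasets

This section shows that some satisfying pattern is easy to find, although all of them may be large. Here and in Section 5, each theorem is followed by the idea of its proof. Complete proofs are in the appendix.

**Polynomial Cases.** The first result places no restriction on the labeling.

▶ **Theorem 3.** *Compact learning is in polynomial time for path datasets. The pattern generated by the returned SLP has $2^{O(\sqrt N\log N)}$ nodes.*

The normal form of [2] reduces the problem to covering a family of climbs. For each interval of heights, we build one profile that covers all the climbs across that interval occurring in the input. It makes recursive detours into those subintervals on which some example doubles back. A chain of $d$ nested subintervals of this kind requires $\Omega(d^2)$ input nodes, so the recursion has depth $O(\sqrt N)$.

**Large Patterns.** The size guarantee of Theorem 3 is tight up to the logarithm in the exponent.

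▶ **Theorem 4.** *For every $m\ge1$ and odd $\kappa\ge3$, there is a satisfiable two-letter dataset $\Delta$ with $m$ examples, each with at most $2m\kappa+3$ nodes, such that $\mathrm{opt}(\Delta)\ge\kappa^m$.*

Example number $\rho$ is a *zigzag of radius $\rho$*, which crosses the interval $[-\rho,\rho]$ exactly $\kappa$ times. As in Example 1, nested zigzags multiply the number of crossings. Taking $\kappa=3$ gives $\mathrm{opt}=2^{\Omega(\sqrt N)}$. Fixing $m$ gives $\mathrm{opt}=\Omega(k^m)$, which matches the upper bound $k^m$ of [9].

## 5 Learning Minimal Tree Patterns

Theorem 4 leaves open the possibility of finding a much smaller pattern on those datasets that have one. We now show that this possibility is very limited.

**Intractable Cases.** Our main theorem concerns the size alone, so it does not depend on how patterns are represented.

▶ **Theorem 5.** *The minimal size problem is PSPACE-complete for path datasets. Moreover, for every $0<\varepsilon<1/2$, it is PSPACE-hard to distinguish between*
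$$\mathrm{opt}(\Delta)\le K\qquad\text{and}\qquad \mathrm{opt}(\Delta)>2^{N^{1/2-\varepsilon}}K,$$
*even for satisfiable two-letter datasets.*

In the reduction, each mountain goes up, down and up again, with one zigzag on each of the three slopes. A joint climb sweeps repeatedly between the bottom and the top. Climbers who are on zigzags of the same radius can move together. The cost of a sweep is therefore about $3^R$, where $R$ is the number of *distinct* radii in use.

Each climber chooses between two radii. Viewing the climbers as edges, the radii in use form a vertex cover. Some climbers can change their choice only at the top, and the others only at the bottom. A short joint climb thus transforms one small vertex cover into another through small vertex covers, which is enough to simulate graph recoloring. Replacing each radius by $r$ copies, joined by expanders, creates a gap of $2^{\Omega(r)}$ while the size grows only quadratically in $r$.

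**Compact Representations.** Theorem 3 gives a pattern with a small SLP. The next theorem shows that such a pattern may have to be far from minimal, whatever time is spent on finding it.

▶ **Theorem 6.** *For every $0<\varepsilon<1/2$, there are $\delta>0$ and infinitely many satisfiable two-letter datasets $\Delta$ with the following property. Every SLP for a satisfying pattern with at most $2^{N^{1/2-\varepsilon}}\mathrm{opt}(\Delta)$ nodes has size at least $2^{N^\delta}$.*

We apply the same reduction to recoloring instances whose solutions are all long. A cheap sweep determines a coloring, so a short pattern contains many different sweeps. A small SLP cannot generate them all.

**Bounded Number of Examples.** For fixed $m$, the multiplication graph of [9] has at most $k^m$ nodes, and for path examples its degree is at most $2^m$. Breadth-first search therefore finds a minimal pattern in time $O(k^m)$. Under the Strong Exponential Time Hypothesis (SETH), this exponent is optimal.

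▶ **Theorem 7.** *Assume SETH, and fix $m\ge2$ and $\varepsilon>0$. No algorithm computes $\mathrm{opt}(\Delta)$ in time $O(k^{m-\varepsilon})$ for satisfiable two-letter datasets with $m$ examples.*

The reduction is from the orthogonal vectors problem. Each mountain lists one set of vectors. A sweep can be shortened exactly when the climbers stand on an orthogonal tuple.

## 6 Conclusion

For path datasets, with patterns that contain no wildcards or descendant edges, satisfiability and compact learning are polynomial. Nevertheless, the best approximation ratio achievable in polynomial time is $2^{N^{1/2\pm o(1)}}$, unless P = PSPACE. The same threshold holds unconditionally for learners that return SLPs of polynomial size.

Two questions remain. The first is to determine the worst-case value of opt between $2^{\Omega(\sqrt N)}$ and $2^{O(\sqrt N\log N)}$. The second concerns repeated labels. The proofs of Theorems 5 and 6 also work with the heights themselves as labels, and then no label occurs more than nine times in an example. With one occurrence, minimal learning is polynomial [9]. We do not know where the transition lies.

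## A Proof of Theorem 3

We first prove a quantitative form of the mountain climbing theorem. The recursion over intervals is inspired by Bing's crooked chains [3]. A *factor* of a word is a contiguous subword.

▶ **Lemma 8.** *Given $(a_0,b_0)$-climbs $f_1,\dots,f_m$ with at most $N$ nodes in total, one can compute in time polynomial in $N$ an SLP for a profile of length $N^{O(\sqrt N)}$ that covers them all.*

*Proof.* A *piece* is a factor of some $f_i$ or $\overline{f_i}$. An interval $[a,c]$ with $a<c$ is a *fold* if some piece that stays in $[a,c]$ contains $a,c,a,c$ as a subsequence. The folds can be listed in polynomial time.

For $a_0\le a<b\le b_0$, define by induction on $b-a$
$$W(a,b)=\langle a,a+1\rangle\cdot D_{a+1}\cdot\langle a+1,a+2\rangle\cdot D_{a+2}\cdots\langle b-1,b\rangle\cdot D_b,$$
$$U(a,b)=W(a,b)\cdot\big(\overline{W(a,b)}\cdot W(a,b)\big)^N,$$
where
$$D_c=\Big(\prod_{a'}\overline{U(a',c)}\cdot U(a',c)\Big)^N.$$
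The product ranges, in increasing order, over those $a'$ for which $[a',c]$ is a fold properly contained in $[a,b]$. An empty product is the one-letter profile $c$. These equations and their reversals form an SLP of polynomial size for the sequence of steps of $U(a_0,b_0)$, and hence give one for its sequence of heights.

*Covering.* We show by induction on $b-a$ that $U(a,b)$ covers every piece $f$ that is an $(a,b)$-climb. Call $f$ *simple* if it does not return to $a$ after first reaching $b$. We start by showing that $W(a,b)$ covers every simple $f$.

Fix $a<c\le b$. After first reaching $c$, the climb $f$ makes fewer than $N$ *dips*, that is, factors from $c$ to $c$ whose interior lies below $c$. It then steps to $c+1$, or ends if $c=b$. It suffices to walk $D_c$ on $f$ from the first visit to $c$ to the end of these dips.

Consider a position of height $c$ before which $f$ has not exceeded $c$. For $a\le a'<c$, the factor from the last preceding visit to $a'$ up to this position is an $(a',c)$-climb. By induction, every term $\overline{U(a',c)}\cdot U(a',c)$ of the product can therefore be walked from this position back to itself.

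Now suppose that a dip with minimum $a'$ starts at this position. Together with the preceding $(a',c)$-climb, it shows that $[a',c]$ is a fold. Since $f$ is simple, $[a',c]\ne[a,b]$. Splitting the dip at a minimum writes it as $\overline g\cdot g'$, where $g$ and $g'$ are pieces and $(a',c)$-climbs. By induction, the term for $a'$ covers the dip. Thus each of the $N$ repetitions in $D_c$ can be used either to pass one dip or to stay in place. This proves the claim for simple $f$.

Cut a general $f$ at its first visit to $b$, the next visit to $a$, the next visit to $b$, and so on, omitting the last cut. This gives $f=g_0\cdot\overline{g_1}\cdot g_2\cdots g_{2j}$, where $j\le N$ and all $g_i$ are simple. The first $2j+1$ factors of $U(a,b)$ cover these parts. The remaining ones are walked back and forth on $g_{2j}$.

*Length.* The definition gives
$$|U(a,b)|\le 9N^4\max\{1,\ \max|U(a',c)|\},$$
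where $[a',c]$ ranges over the folds properly contained in $[a,b]$. It remains to show that a strictly nested chain of folds has $O(\sqrt N)$ members.

Let $d=\lceil\sqrt N\rceil$. Fewer than $d$ members have width less than $d$. For a fold $[a,c]$ of width at least $d$, consider the first $c$ of a witnessing subsequence $a,c,a,c$. It is a node of some $f_i$ that has $d$ nodes on either side, all of height at most $c$. Two such nodes of different heights in the same $f_i$ are more than $d$ apart. Hence folds of width at least $d$ have at most $N/d$ different upper endpoints. The same argument, applied to the second $a$, gives at most $N/d$ lower endpoints. Each member of a chain introduces a new upper or lower endpoint. So the chain has at most $d-1+2N/d\le3\sqrt N$ members. ◀

By Lemma 8 and Proposition 2, **every encoding of strict climbs is satisfiable**. We use this below without further mention.

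*Proof of Theorem 3.* We use the following theorem of Aslam and Rivest [2]. Repeatedly replacing a factor $y\overline yy$ of a string by $y$, for nonempty $y$ and ordinary concatenation, leads to a unique irreducible string, called the normal form.

For a word $w$, let $e(w)$ be the string of sets $\{w_t,w_{t+1}\}$, and let $\mathrm{nf}(w)$ be the normal form of $e(w)$. The first letter of $w$ and $e(w)$ together determine $w$. We need two facts.

*(i) Every $w$ covers a word $r$ with $e(r)=\mathrm{nf}(w)$.* A factor $y\overline yy$ of $e(w)$ corresponds to a factor $v\cdot\overline v\cdot v$ of $w$. The word $w$ covers the result of replacing that factor by $v$. Repeating this step yields $r$, and a covering map, in polynomial time.

*(ii) If $w$ covers $u$, then $\mathrm{nf}(w)=\mathrm{nf}(u)$.* Split the covering map into maximal monotone runs. If there is one run, then $w=u$. Otherwise there are at least three. The first is no shorter than the second, and the last is no shorter than its predecessor. So some shortest run is interior. Together with the adjacent parts of its two neighbors, it gives a factor $v\cdot\overline v\cdot v$. Contracting this factor preserves both the normal form and the property of covering $u$. The fact follows by induction.

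For an example $g$, let $C(g)$ be the set of words read along subpaths, in either direction, that lead from $S$ to $F$ and contain no other $S$ or $F$. Suppose that $p$ satisfies $\Delta$. Take the factor of $p$ that ends at the first $F$ and begins at the last $S$ before it. Its walk in $g$ visits each of its two end nodes only once, and so stays between them. Hence this factor covers a member of $C(g)$. By (ii), there are words $u_g\in C(g)$, one for each example, with the same normal form. This condition can be tested in polynomial time.

Conversely, suppose that such words exist. By (i), they all cover one word $r$. The covering maps are $(0,|r|)$-climbs with at most $N$ nodes in total. Apply Lemma 8 to them, and replace each height $h$ by the label $r_h$. The resulting word covers every $u_g$, and therefore satisfies $\Delta$. ◀

## B Zigzags and Sweeps

Fix $L\ge2$. A *slope* is a strict $(-L,L)$-climb. For odd $\kappa\ge3$ and $1\le\rho<L$, the *zigzag of radius $\rho$* is the slope
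$$Z_\rho=\langle -L,\rho,-\rho,\dots,\rho,-\rho,L\rangle$$
that crosses $[-\rho,\rho]$ exactly $\kappa$ times. Its length is $2L+2\rho(\kappa-1)$.

▶ **Lemma 9.** *Let $R\subseteq\{1,\dots,L-1\}$. Every $(-L,L)$-climb that covers all $Z_\rho$ with $\rho\in R$ has length at least $\kappa^{|R|}$. Some slope of length at most $2L\kappa^{|R|}$ covers them all.*

*Proof.* Let $s$ be such a climb. A *$\rho$-crossing* is an occurrence in $s$ of a strict $(-\rho,\rho)$-climb or of its reversal. Different $\rho$-crossings share no step. Let $c_\rho$ be their number. Then $c_L\ge1$. Also $c_\rho\ge c_{\rho+1}$, since every $(\rho+1)$-crossing contains a $\rho$-crossing.

Let $\rho\in R$. Each of the heights $\pm(\rho+1)$ occurs once in $Z_\rho$. A $(\rho+1)$-crossing is therefore walked through the entire part of $Z_\rho$ between these two nodes, and contains at least $\kappa$ different $\rho$-crossings. Hence $c_\rho\ge\kappa c_{\rho+1}$, and $|s|\ge c_1\ge\kappa^{|R|}$.

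For the upper bound, let $s_0$ be the one-letter profile $0$. For $j=1,\dots,L$, put
$$x_j=\langle-j,-j+1\rangle\cdot s_{j-1}\cdot\langle j-1,j\rangle.$$
Let $s_j=x_j\cdot\overline{x_j}\cdots x_j$, with $\kappa$ factors, if $j\in R$, and let $s_j=x_j$ otherwise. Then $s_L$ is a slope of length at most $2L\kappa^{|R|}$. Let $\rho\in R$. Since $x_\rho$ covers $\langle-\rho,\rho\rangle$, the profile $s_\rho$ covers the part of $Z_\rho$ in $[-\rho,\rho]$. By induction on $j>\rho$, both $x_j$ and $s_j$ cover the part of $Z_\rho$ in $[-j,j]$. ◀

*Proof of Theorem 4.* Take $L=m+1$, encode $Z_1,\dots,Z_m$, and apply Proposition 2 and Lemma 9. ◀

For odd $q$ and slopes $y_1,\dots,y_q$, define the *mountain*
$$[y_1,\dots,y_q]=\langle-L-1,-L\rangle\cdot y_1\cdot\overline{y_2}\cdot y_3\cdots y_q\cdot\langle L,L+1\rangle.$$
It is a strict $(-L-1,L+1)$-climb.

A *route* on this mountain is a sequence $z_1,\dots,z_T\in\{1,\dots,q\}$, with $T$ odd, $z_1=1$ and $z_T=q$, such that for every $t<T$,
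$$z_{t+1}=z_t\qquad\text{or}\qquad\{z_t,z_{t+1}\}=\{j,j+1\}\text{ for some }j\equiv t\pmod 2.$$
A *plan* for a set of mountains is a sequence of slopes $s_1,\dots,s_T$, called *sweeps*, with the following property. Each mountain $[y_1,\dots,y_q]$ of the set has a route on which $s_t$ covers $y_{z_t}$ for every $t$.

▶ **Lemma 10.** *If $s_1,\dots,s_T$ is a plan for a set of mountains, then $[s_1,\dots,s_T]$ covers them all. Conversely, every profile that covers them all contains step-disjoint factors $s_1,\overline{s_2},s_3,\dots,s_T$, where $s_1,\dots,s_T$ is a plan.*

*Proof.* In a mountain, the nodes of height $\pm L$ are junctions $x_0,\dots,x_q$. Slope $j$ lies between $x_{j-1}$ and $x_j$, and $x_j$ has height $L$ exactly when $j$ is odd. The condition on routes says that slopes $z_t$ and $z_{t+1}$ have the same top if $t$ is odd, and the same bottom if $t$ is even. So the walks of the sweeps can be concatenated, which proves the first statement.

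For the converse, take the factor that ends at the first $L+1$ and begins at the last $-L-1$ before it. It still covers every mountain. Delete its first and last steps, and cut the rest at all occurrences of $\pm L$. On each mountain, every part is walked from a junction to a junction within one slope. A part whose ends have equal heights returns to the junction at which it began. Every other part traverses a slope. The parts of the second kind alternate in direction, starting upward from $x_0$ and ending upward at $x_q$. They give the required plan. ◀

## C Proofs of Theorems 5 and 6

Let $H$ be a bipartite graph with $n\ge2$ nodes and sides $V_1,V_2$, and let $\alpha,\beta$ be proper 4-colorings of $H$. Write $\mathrm{dist}(\alpha,\beta)$ for the least number of single-node recolorings that transform $\alpha$ into $\beta$ through proper 4-colorings. We use two results of Bonsma and Cereceda [5].

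- **(BC1)** Deciding whether $\mathrm{dist}(\alpha,\beta)$ is finite is PSPACE-complete for bipartite graphs.
- **(BC2)** There are bipartite instances, with $n$ arbitrarily large, in which the distance is finite and at least $2^{\Omega(\sqrt n)}$.

**Tokens and Schedules.** A *token* is a triple $(x,c,b)$ consisting of a node, a color and a bit. There are $8n$ tokens. Two different tokens *conflict* if they have the same node, or have adjacent nodes and the same color. A *state* is a conflict-free set of $n$ tokens. It has one token for each node, and defines a proper coloring. The states
$$I_\alpha=\{(x,\alpha(x),0)\}_{x},\qquad I_\beta=\{(x,\beta(x),1)\}_{x}$$
are disjoint.

A *schedule* is a sequence of states $I_\alpha=I_1,\dots,I_T=I_\beta$, with $T$ odd, in which $I_t$ and $I_{t+1}$ agree on $V_2$ for odd $t$ and agree on $V_1$ for even $t$. We make two observations.

- **(S1)** If the distance is finite, there is a schedule with $T\le4^{n+1}$, $I_1=I_2$ and $I_{T-1}=I_T$. Follow a shortest recoloring sequence, which has fewer than $4^n$ steps, and then flip the $n$ bits one by one. Repeat states where the parity or the end conditions require it.
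- **(S2)** If some schedule contains only $D$ different states, the distance is at most $nD$. Indeed, $I_\beta$ can be reached from $I_\alpha$ by fewer than $D$ of its transitions. Each transition changes only one side of $H$. A side is an independent set, so its nodes can be recolored one at a time.

We order each conflicting pair as $(u,v)$ so that
$$u\notin I_\alpha\quad\text{and}\quad v\notin I_\beta.\tag{1}$$
To do so, list the tokens with those of $I_\beta$ first and those of $I_\alpha$ last, and let $u$ be the earlier token of the pair. Since both states are conflict-free, (1) holds. From now on, a *conflict* is such an ordered pair. Its *side* is the side containing the node of $u$.

**Expanders.** We keep copies of a token consistent by means of expanders, a device familiar from [16]. Let $r\ge n^2$ be a perfect square, and let $\eta=1/(16n)$. In time polynomial in $r$, we can construct a set $E\subseteq\{1,\dots,r\}^2$ with $|E|\le n^{O(1)}r$ such that
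$$E\cap(A\times B)\ne\emptyset\quad\text{whenever }|A|,|B|\ge\eta r.\tag{2}$$
Indeed, the Margulis–Gabber–Galil multigraph on $r$ nodes is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [13, Section 8]. Let $\ell$ be least with $(5\sqrt2/8)^\ell<\eta$, and let $E$ consist of the pairs joined by a walk of length $\ell$. Then $|E|\le8^\ell r$ and $\ell=O(\log n)$. By the expander mixing lemma, the number of such walks from $A$ to $B$ is at least $8^\ell|A||B|/r-(5\sqrt2)^\ell\sqrt{|A||B|}$, which is positive.

**The Dataset.** Take $\kappa=3$ and $L=8nr+1$. Identify the pairs $(u,i)$, where $u$ is a token and $1\le i\le r$, with the radii $1,\dots,L-1$. For every conflict $(u,v)$ and every $(i,j)\in E$, create the mountain
$$[Z_{(u,i)},Z_{(v,j)},Z_{(v,j)}]\quad\text{if the side of the conflict is }V_1,$$
$$[Z_{(u,i)},Z_{(u,i)},Z_{(v,j)}]\quad\text{if it is }V_2.$$
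Let $\Delta$ be the encoding of these mountains. There are $O(n^2|E|)$ examples, each with $O(nr)$ nodes. So $N\le n^{c_0}r^2$ for an absolute constant $c_0$. Put
$$K=4^{n+2}L\cdot3^{7nr},\qquad K'=3^{7nr+r/2}.$$

▶ **Lemma 11.** *If $\mathrm{dist}(\alpha,\beta)$ is finite, then $\mathrm{opt}(\Delta)\le K$.*

*Proof.* Take the schedule of (S1), and fix a conflict $(u,v)$. Partition the times into blocks as follows:
$$\{1\},\{2,3\},\dots,\{T-1,T\}\ \text{ for side }V_1,\qquad \{1,2\},\dots,\{T-2,T-1\},\{T\}\ \text{ for side }V_2.$$
Within a block, $u$ belongs to all of the states or to none. In the first case, $v$ belongs to none. So we can choose $h_t\in\{u,v\}\setminus I_t$ to be constant on each block. By (1), we can choose $u$ on the first block and $v$ on the last.

All mountains of this conflict use the same route.

- For side $V_1$, let $z_t=1$ if $h_t=u$ and $z_t=2$ if $h_t=v$, except that $z_T=3$.
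- For side $V_2$, let $z_t=2$ if $h_t=u$ and $z_t=3$ if $h_t=v$, except that $z_1=1$.

In both cases, moves between 1 and 2 occur only at odd $t$, and moves between 2 and 3 only at even $t$. So these are routes. At time $t$, each mountain uses a radius belonging to $h_t$.

Thus, over all conflicts, time $t$ uses only the $7nr$ radii of the tokens outside $I_t$. By Lemma 9, one slope $s_t$ of length at most $2L\cdot3^{7nr}$ covers all of their zigzags. These slopes form a plan. Lemma 10 and Proposition 2 give a satisfying pattern with at most $3+2LT\cdot3^{7nr}\le K$ nodes. ◀

▶ **Lemma 12.** *Suppose that a profile $w$ with at most $K'$ nodes covers all the mountains. Then $\mathrm{dist}(\alpha,\beta)$ is finite, and at least $\mathrm{dist}(\alpha,\beta)/n$ different slopes or reversed slopes occur as factors of $w$.*

*Proof.* Let $s_1,\dots,s_T$ be the plan given by Lemma 10. Say that a slope $s$ *misses* a radius $\rho$ if it does not cover $Z_\rho$. Define
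$$I(s)=\{u:\ s\text{ misses }(u,i)\text{ for at least }\eta r\text{ values of }i\}.$$
We show that $I(s_1),\dots,I(s_T)$ is a schedule. Since $I(s)$ depends only on the word $s$, the lemma then follows from (S2).

*Each $I(s_t)$ is a state.* Suppose that it contains both tokens of a conflict $(u,v)$. By (2), there is $(i,j)\in E$ such that $s_t$ misses both $(u,i)$ and $(v,j)$. Then $s_t$ covers no slope of the corresponding mountain, which is impossible in a plan. So $I(s_t)$ is conflict-free, and has at most $n$ tokens. If it had fewer, the number of zigzags covered by $s_t$ would be at least
$$(7n+1)(1-\eta)r\ge7nr+r/2.$$
Lemma 9 would give $|s_t|\ge K'$, whereas $|w|<K'$.

*The first and last states are correct.* Let $u\notin I_\alpha$, and let $v$ be the token of $I_\alpha$ with the same node. By (1), their conflict is ordered as $(u,v)$. All routes start on slope 1, so $s_1$ covers $Z_{(u,i)}$ for every $(i,j)\in E$. By (2) with $B=\{1,\dots,r\}$, we get $u\notin I(s_1)$. Hence $I(s_1)\subseteq I_\alpha$, and equality follows by counting. Symmetrically, all routes end on slope 3, which gives $I(s_T)=I_\beta$.

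*Consecutive states agree on the required side.* Let $t$ be even, and suppose that $I(s_t)$ and $I(s_{t+1})$ have different tokens for a node of $V_1$. These tokens form a conflict $(u,v)$ of side $V_1$. By (2), there is $(i,j)\in E$ such that one of the two sweeps misses $(u,i)$ and the other misses $(v,j)$. Since $t$ is even, the route on $[Z_{(u,i)},Z_{(v,j)},Z_{(v,j)}]$ either stays in place or moves between slopes 2 and 3. So one of these two zigzags is covered by both sweeps, a contradiction. For odd $t$ and $V_2$, the same argument applies with slopes 1 and 2. ◀

**Choice of Parameters.** Fix an integer $\tau\ge\max\{1,c_0/(4\varepsilon)\}$, and take $r=n^{2\tau}$. Then $\Delta$ and $K$ are computable in time polynomial in $n$. Moreover $N\le r^{2+2\varepsilon}$, so $N^{1/2-\varepsilon}\le r^{1-\varepsilon}$. For all sufficiently large $n$,
$$\frac{K'}{K}=\frac{3^{r/2}}{4^{n+2}(8nr+1)}\ge2^{r/2}\ge2^{N^{1/2-\varepsilon}}.\tag{3}$$

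*Proof of Theorem 5.* For membership, guess the pattern letter by letter, storing a counter and one position in each example, and apply Savitch's theorem.

For hardness, reduce from (BC1), adding isolated nodes to $H$ if necessary so that (3) holds. If the distance is finite, then $\mathrm{opt}(\Delta)\le K$ by Lemma 11. Otherwise, Proposition 2 and Lemma 12 give $\mathrm{opt}(\Delta)>K'\ge2^{N^{1/2-\varepsilon}}K$. ◀

*Proof of Theorem 6.* Apply the construction to the instances of (BC2). Let $\lambda(w)$ be a satisfying pattern within the stated factor of minimal. By Lemma 11 and (3), it has at most $K'$ nodes. By Lemma 12, at least $2^{\Omega(\sqrt n)}/n$ different slopes or reversed slopes occur in $w$.

Suppose that $\lambda(w)$ has an SLP of size $g$. It then has one in Chomsky normal form with $O(g)$ rules. We adapt the standard method of counting factors in an SLP [8]. For an occurrence of a slope or reversed slope, take the lowest node of the derivation tree that spans it, and let $P\to P_1P_2$ be the rule at this node. The occurrence starts at the last position under $P_1$ of height $\pm L$, and ends at the first such position under $P_2$.

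As in Proposition 2, the height of the first position under $P$ determines all heights under $P$. The factor is therefore determined by the rule and by one of $2L+3$ heights. So there are only $O(gL)$ different factors of this kind. Since $L$ and $N$ are polynomial in $n$, we obtain $g\ge2^{\Omega(\sqrt n)}\ge2^{N^\delta}$ for a suitable $\delta>0$ and all large $n$. ◀

## D Proof of Theorem 7

In the *$m$-orthogonal vectors* problem, we are given sets $X_1,\dots,X_m$, each consisting of $n$ vectors in $\{0,1\}^d$. We must decide whether some tuple in $X_1\times\dots\times X_m$ is *orthogonal*, meaning that no coordinate equals 1 in all of its vectors. Under SETH, for $d=\lceil\log^2n\rceil$ and any fixed $m\ge2$ and $\varepsilon>0$, this problem has no $O(n^{m-\varepsilon})$ algorithm [19]; see also [1]. The use of padding and of a neutral alternative below follows the reductions for sequence alignment in [1].

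Split $X_1$ according to Hamming weight, which gives at most $d+1$ instances. We may then assume that $X_1$ consists of $n'\le n$ vectors of equal weight.

**From Vectors to Sets.** Let $P=\{1,\dots,d\}\times(\{0,1\}^m\setminus\{1^m\})$. For $x\in X_i$, put
$$A_i(x)=\{(j,b)\in P:\ b_i\ne x_j\}.$$
For a tuple $(x^1,\dots,x^m)$, the pair $(j,b)$ lies outside $\bigcup_iA_i(x^i)$ exactly when $b=(x^1_j,\dots,x^m_j)$. So the union has size $\theta=(2^m-2)d$ if the tuple is orthogonal, and is larger otherwise.

All sets $A_1(x)$ have the same size $\sigma\le2^{m-1}d\le\theta$. Let $Q$ consist of $\theta+1-\sigma$ new elements, so that $|A_1(x)\cup Q|=\theta+1$. Identify $J=P\cup Q$ with $\{1,\dots,|J|\}$, and let $L=|J|+2$.

**From Sets to Mountains.** For $A\subseteq J$, obtain the slope $Y_A$ from $\langle-L,L\rangle$ by replacing the step from $j$ to $j+1$ with $\langle j,j+1,j,j+1\rangle$, for every $j\in A$. Then $Y_A$ covers $Y_B$ whenever $B\subseteq A$. A slope that covers $Y_B$ has at least three steps between $j$ and $j+1$ for every $j\in B$. Hence the shortest slope covering $Y_{B_1},\dots,Y_{B_m}$ has length
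$$2L+2\,|B_1\cup\dots\cup B_m|.\tag{4}$$

Within mountains, we write $A$ for $Y_A$. For $i\ge2$ and $X_i=\{x_1,\dots,x_n\}$, let
$$f_i=[Q,A_i(x_1),Q,A_i(x_2),\dots,Q,A_i(x_n),Q].$$
For $X_1=\{x_1,\dots,x_{n'}\}$, let
$$f_1=[\underbrace{J,\dots,J}_{2n+1},A_1(x_1),A_1(x_1),\dots,A_1(x_{n'}),A_1(x_{n'}),\underbrace{J,\dots,J}_{2n+2}].$$
Put
$$M=(4n+3)(2L+2|J|)+2n'(2L+2\theta+2).$$
We claim that a profile of length less than $M$ covers all the $f_i$ if and only if there is an orthogonal tuple.

Suppose that there is no orthogonal tuple. In any plan, the route on $f_1$ uses each of its slopes at some time. A sweep that uses $J$ has length at least $2L+2|J|$. When a sweep uses $A_1(x)$, either some other mountain uses $Q$, or the slopes in use represent a non-orthogonal tuple. In both cases, (4) gives length at least $2L+2\theta+2$. By Lemma 10, every common cover has length at least $M$.

Now suppose that $(x^1,\dots,x^m)$ is orthogonal. Let $T=4n+2n'+3$, and use the route $z_t=t$ on $f_1$. It is on $A_1(x^1)$ at times $t_0$ and $t_0+1$, where $t_0\ge2n+2$ is even. For $i\ge2$, let $A_i(x^i)$ be slope number $2\ell_i$ of $f_i$. The route on $f_i$ proceeds as follows.

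1. It advances by one slope per sweep until it reaches slope $2\ell_i-1$, which is a copy of $Q$.
2. It remains there until time $2n+2n'+3$, except that it uses slope $2\ell_i$ at times $t_0$ and $t_0+1$.
3. It then advances by one slope per sweep to slope $2n+1$, which takes at most $2n$ sweeps, and stays there.

Every move has the required parity. Choose the sweeps according to (4). Each sweep has exactly the length allotted to it in $M$, except that those at times $t_0$ and $t_0+1$ are shorter by two. Lemma 10 gives a common cover of length $M-4+2<M$. This proves the claim.

For fixed $m$, the encoding of $f_1,\dots,f_m$ has $k=O(nd)$, and is constructed in time $O(nd)$. We may assume that $\varepsilon<1$. An $O(k^{m-\varepsilon})$ algorithm for opt would then solve $m$-orthogonal vectors in time $n^{m-\varepsilon}\log^{O(1)}n$, contradicting SETH. ◀
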